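\documentclass[11pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\renewcommand{\S}{\mathbf{S}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sJ}{\mathscr{J}}
\newcommand{\T}{\intercal}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
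\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\V}{\mathsf{V}}

\begin{document}

\title[Dimension-free convergence for vector spins]{Dimension-free convergence of the free energy for non-convex vector spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the free energy of a vector spin glass with self-overlap correction is within $O(N^{-1/16})$ of its limit, uniformly in the spin dimension and in the spin distribution on the unit ball. The covariance function need not be convex. With or without the correction, we also obtain an error of order $N^{-1/10}$ with a constant polynomial in the dimension and the inverse temperature, which gives a rate for the ground state energy. The known proof of the limit formula fixes the empirical measure of the spins, at a cost exponential in the dimension. For the lower bound, we fix the law of the configuration instead, and use concentration of measure in place of permutation symmetry. For the upper bound, we cover the configuration space by a small family of cells built with multiplicative weights.
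\end{abstract}

\maketitle

\section{Introduction}

Chen \cite{chen} proved that, when the covariance function is convex, the free energy of a vector spin glass with self-overlap correction converges to the Parisi formula. Boursier, Chen, Ho, Issa, and Mourrat \cite{BCHIM} have since identified the limit without convexity. In both theorems, the model is fixed before the number of spins $N$ tends to infinity. Here we prove finite-$N$ versions, also without convexity, in which the error does not depend on the spin distribution. At fixed temperature, it does not depend on the spin dimension $D$ either. The formula therefore remains valid however fast $D$ grows with $N$.

\subsection*{Setting and main results}

For matrices of equal size, put $a\cdot b=\tr(ab^\T)$ and $|a|=\sqrt{a\cdot a}$. The operator norm is $\|a\|$ and the trace norm is $\|a\|_1$. We often use $\|uv^\T\|_1\le|u||v|$, and $\|a\|_1^2\le D|a|^2$ for $a\in\R^{D\times D}$. Let $\S^D$ and $\S^D_+$ be the symmetric and the positive semi-definite $D\times D$ matrices, ordered by $\preceq$. The letter $C$ always denotes an absolute constant, which may change from line to line.

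Let $P_1$ be a probability measure on the closed unit ball $\B$ of $\R^D$, and let $P_N=P_1^{\otimes N}$. A configuration is a matrix $\sigma\in\R^{D\times N}$ with columns $\sigma_i\in\B$. Its self-overlap is $S=S(\sigma)=\sigma\sigma^\T/N$. As in \cite{chen}, the function $\xi:\R^{D\times D}\to\R$ is differentiable, with $\xi(0)=0$, $\xi(a)=\xi(a^\T)$, and
\begin{equation}\label{e.mono}
0\preceq b\preceq a\quad\Longrightarrow\quad 0\preceq\nabla\xi(b)\preceq\nabla\xi(a),
\end{equation}
and for every $N$ there is a centered Gaussian process with $\E H_N(\sigma)H_N(\sigma')=N\xi(\sigma\sigma'^\T/N)$. We measure the strength of the interaction by a number $L\ge1$ such that
\begin{equation}\label{e.L}
\|\nabla\xi(a)\|\le L,\qquad\|\nabla\xi(a)-\nabla\xi(b)\|\le L\|a-b\|_1\qquad\text{if }\|a\|_1,\|b\|_1\le1.
\end{equation}
Every covariance function given by an everywhere convergent power series satisfies \eqref{e.mono} (see \cite[Lemma~2.1]{BCHIM}) and \eqref{e.L} for some $L$. One can take $L=\max(1,2\beta^2)$ in every dimension for $\xi(a)=\beta^2|a|^2$, which covers the Potts and $O(D)$ spin glasses. The same $L$ works for the generally non-convex function $\xi(a)=\beta^2\sum_{d,d'}J_{dd'}a_{dd}a_{d'd'}$ with $J_{dd'}\in[0,1]$.

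To treat the corrected and uncorrected models together, fix a $C^1$ function $G:\S^D\to\R$ with $G(0)=0$ and $\|\nabla G\|\le L$ on $\mathcal K=\{a\in\S^D_+:\tr a\le1\}$. Set
\[
Z_N=\int\exp\Big(H_N(\sigma)-\frac N2\xi(S)+NG(S)\Big)\d P_N(\sigma),\qquad F_N=\frac1N\E\log Z_N.
\]
The choice $G=0$ gives the corrected free energy of \cite{chen}, and $G=\xi/2$ gives the usual one.

Let $\Pi$ be the set of left-continuous increasing step functions $[0,1]\to\S^D_+$ that vanish at $0$. Put $\Pi^{\tr}=\{\pi\in\Pi:\tr\pi(1)\le1\}$ and $\Pi_L=\{q\in\Pi:\|q(1)\|\le L\}$. Let $\mathfrak R$ be the Ruelle probability cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$, and let $w^q$ be the centered $\R^D$-valued Gaussian process with covariance $q(\alpha\wedge\alpha')$. For bounded measurable $h:\B\to\R$, define
\[
\psi(q,h)=\E\log\iint\exp\Big(w^q(\alpha)\cdot\tau-\frac12q(1)\cdot\tau\tau^\T+h(\tau)\Big)\d P_1(\tau)\,\d\mathfrak R(\alpha).
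\]
Equivalently, $\psi$ is given by the recursion \eqref{e.rec} below. For a probability measure $\mu$ on $\B$, write $S_\mu=\int\tau\tau^\T\d\mu$ and
\begin{gather}
\psi^*(q,\mu)=\inf_h\Big\{\psi(q,h)-\int h\,\d\mu\Big\},\notag\\
\sJ(\mu,\pi,q)=\psi^*(q,\mu)+G(S_\mu)+\frac12\int_0^1\big(\pi\cdot q-\xi(\pi)\big),\notag\\
\sP=\sup_\mu\ \inf_{\pi\in\Pi^{\tr}}\ \sup_{q\in\Pi_L}\sJ(\mu,\pi,q).\label{e.P}
\end{gather}

\begin{theorem}[Polynomial error]\label{t.main}
For all $N$, $D$, $P_1$, $\xi$, $G$, and $L$ as above,
\[
|F_N-\sP|\le CL\Big(\frac{D^3L^2}{N}\Big)^{1/10}.
\]
\end{theorem}

\noindent
At the price of a worse dependence on $L$, the dimension can be removed.

\begin{theorem}[Removing the dimension]\label{t.dim}
If $G=0$, then for all $N$, $D$, $P_1$, $\xi$, and $L$ as above,
\[
|F_N-\sP|\le e^{CL}N^{-1/16}.
\]
More generally, this holds if $|\nabla G(a)|\le L$ and $\|\nabla G(a)-\nabla G(b)\|\le L\|a-b\|_1$ for $a,b\in\mathcal K$.
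\end{theorem}

\noindent
The last condition covers the uncorrected free energy whenever $|\nabla\xi|\le2L$ on $\mathcal K$, as in the Potts and $O(D)$ models. Since Theorem~\ref{t.main} is polynomial in $L$, it also reaches zero temperature.

\begin{corollary}[Ground state]\label{c.gs}
For nonempty compact $\Sigma\subseteq\B$, let $e_N=N^{-1}\E\max_{\Sigma^N}H_N$. Then $e_N$ has a limit $e_\infty$, and $|e_N-e_\infty|\le C\sqrt L\,D\,N^{-1/24}\log(3N)$.
\end{corollary}

We do not expect these exponents to be optimal, and we do not know whether $e^{CL}$ can be replaced by a polynomial in $L$.

\subsection*{Related works}

The Parisi formula is due to Guerra \cite{guerra} and Talagrand \cite{tal} for the Sherrington--Kirkpatrick model, and to Panchenko \cite{pan.vec} for convex vector spin models. The version in \cite{chen} was extended in \cite{CM} to $\xi$ convex only on $\S^D_+$. For non-convex $\xi$, Mourrat \cite{mou1,mou2} proved a one-sided bound, Ho \cite{ho} proved convergence, and the limit was found in \cite{CIM} for centered Ising species and in \cite{BCHIM} in general.

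The closest quantitative result is \cite[Remark~2.2]{ho}. It gives the rate $N^{-1/4}$ when $P_1$ has finite support, with a constant depending on $P_1$ and $D$. For one fixed finite alphabet, that exponent is better than ours. Rates are also known for Ising models; see \cite{AL} and the references in \cite[Section~1]{BCHIM}. For general $P_1$, the limit theorems of \cite{ho,BCHIM} are stated without a rate.

Both \cite{ho} and \cite{BCHIM} sort configurations by their empirical measure, so that permutations of the sites can be used as symmetries. Rounding the spins to accuracy $\eta$ produces up to about $\eta^{-D}$ letters, and counting empirical measures is useful only if there are fewer letters than sites. This route thus leads to exponents of order $1/D$. Our proof uses no permutation symmetry. It has three new steps.
\begin{itemize}
\item For the lower bound, we tilt the reference measure by a function of the whole configuration, so that the averaged law of $\sigma$ is exactly $\mu^{\otimes N}$. The conditional mean of the disorder is Lipschitz in $\sigma$, and concentration for product measures then controls the overlap (Lemma~\ref{l.prod}).
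\item For the upper bound, we replace empirical measures by a family of cells whose size does not depend on the alphabet (Lemma~\ref{l.cover}).
\item To remove $D$, we show that $F_N$ is essentially Lipschitz in $P_1$ for a Hilbertian distance, uniformly in $D$ (Lemma~\ref{l.stable}). The self-overlap correction is what makes this work under \eqref{e.L} alone.
\end{itemize}

Several other ideas are borrowed. The use of the log-concavity of the disorder given $\sigma$ comes from Aronow and Lopatto \cite{AL} and was developed in \cite{ho,BCHIM}. Proposition~\ref{p.concave}, and its use through a tangent plane, come from \cite{BCHIM}. Concentration at a maximum over perturbation parameters is Mourrat's device \cite{mou1,mou2}. We also use the multiplicative weights method \cite{AHK} and Maurey's sampling argument \cite{pisier}.

\subsection*{Comments on variational formulae}

We claim no novelty for \eqref{e.P} itself. For $G=0$ it is the Hopf formula of \cite[Theorem~1.1]{BCHIM}, up to sign and normalization, with the relative entropy absorbed into $\psi^*$ and the paths confined to bounded sets. If $\xi$ is convex, uniqueness of limits shows that $\sP$ equals the Parisi formula of \cite[Theorem~1.1]{chen} for $G=0$, and the formulae of \cite[Theorem~1.2]{chen} for $G=\xi/2$. Our error bounds therefore apply to those formulae too.

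\subsection*{Organization of the paper}

Section~\ref{s.cascade} collects facts about cascades, and Section~\ref{s.pert} introduces the perturbation. For finitely supported $P_1$, the upper and lower bounds in Theorem~\ref{t.main} are proved in Sections~\ref{s.upper} and~\ref{s.lower}. Section~\ref{s.remove} treats general $P_1$ and proves Theorem~\ref{t.dim} and Corollary~\ref{c.gs}.

\section{Cascades with a prescribed law}\label{s.cascade}

Let $Q$ be a nonzero finite measure on a finite set $\Omega$. Fix $0\le\zeta_0<\dots<\zeta_n=1$ and put $\theta_k=\zeta_{k+1}-\zeta_k$. Let $0=\Gamma_{-1}\preceq\Gamma_0\preceq\dots\preceq\Gamma_{n-1}$ be symmetric kernels on $\Omega$. Take independent standard Gaussian vectors $\omega=(\omega_0,\dots,\omega_{n-1})$. Let $g_{-1}=0$, and let $g_k-g_{k-1}\in\R^\Omega$ be a linear function of $\omega_k$ with covariance $\Gamma_k-\Gamma_{k-1}$. With $\cH(\sigma)=g_{n-1}(\sigma)-\frac12\Gamma_{n-1}(\sigma,\sigma)$, define
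\begin{equation}\label{e.rec}
X_{n-1}=\log\int e^{\cH}\d Q,\qquad X_{k-1}=\frac1{\zeta_k}\log\E_{\omega_k}e^{\zeta_kX_k},\qquad\cF(\Gamma;Q)=X_{-1}.
\end{equation}
If $\zeta_0=0$, the last step is a plain expectation. Each $X_k$ is a function of $g_k$ that is $1$-Lipschitz in the supremum norm and, by H\"older's inequality, convex.

Suppose that $q\in\Pi$ vanishes on $[0,\zeta_0]$ and equals $q_k$ on $(\zeta_k,\zeta_{k+1}]$. For finitely supported $P_1$, we then have $\psi(q,h)=\cF(\Gamma;e^hP_1)$ with $\Gamma_k(\tau,\tau')=\tau\cdot q_k\tau'$, by \cite[Theorem~2.9]{pan}.

Let $\bE$ denote expectation for the following law of $(\omega,\sigma)$. Given $\omega_0,\dots,\omega_{k-1}$, the Gaussian law of $\omega_k$ is tilted by $e^{\zeta_k(X_k-X_{k-1})}$. Given $\omega$, the law of $\sigma$ is $e^{\cH-X_{n-1}}Q$. The joint density with respect to the product of the Gaussian measure and $Q$ is thus
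\begin{equation}\label{e.density}
\exp\Big(\cH(\sigma)-\zeta_0X_{-1}-\sum_{k=0}^{n-1}\theta_kX_k\Big).
\end{equation}
We write $\bE_k$, $\Var_k$, and $\Cov_k$ when conditioning on $\omega_0,\dots,\omega_k$. Let $\sigma^k$ be an independent copy of $\sigma$ under this conditioning.

\begin{lemma}\label{l.der}
\begin{enumerate}
\item Add $\varepsilon f(\sigma,\omega)$ to $\cH$, with $f$ affine in $\omega$. For $k\ge-1$, at $\varepsilon=0$,
\[
\partial_\varepsilon X_k=\bE_kf,\qquad\zeta_0\Var_kf\le\partial^2_\varepsilon X_k\le\Var_kf.
\]
\item Along a segment of sequences $\Gamma$ as above, with velocity $\dot\Gamma$, the derivative of $\cF(\Gamma;Q)$ is $-\frac12\sum_k\theta_k\bE\,\dot\Gamma_k(\sigma,\sigma^k)$. In particular,
\begin{equation}\label{e.lip}
|\cF(\Gamma;Q)-\cF(\Gamma';Q)|\le\tfrac12\max_{k,\sigma,\sigma'}|\Gamma_k-\Gamma'_k|(\sigma,\sigma').
\end{equation}
\end{enumerate}
\end{lemma}

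\begin{proof}
Put $f_k=\bE_kf$ and $f_n=f$. Backward induction in \eqref{e.rec} gives $\partial_\varepsilon X_k=f_k$ and $\partial_\varepsilon^2X_k=\sum_{l=k+1}^n\zeta_l\bE_k(f_l-f_{l-1})^2$. This proves the first part. Summation by parts also gives
\[
\partial_\varepsilon^2X_k+\zeta_kf_k^2=\bE_kf^2-\sum_{l=k}^{n-1}\theta_l\bE_kf_l^2.
\]
By Gaussian interpolation and this identity, varying the covariance of $g_k-g_{k-1}$ in a direction $A$ changes $\cF$ at the rate
\[
\tfrac12\bE\,A\cdot\big(\nabla^2X_k+\zeta_k\nabla X_k\nabla X_k^\T\big)=\tfrac12\bE\Big[A(\sigma,\sigma)-\sum_{l\ge k}\theta_lA(\sigma,\sigma^l)\Big].
\]
Take $A=\dot\Gamma_k-\dot\Gamma_{k-1}$ and sum over $k$. The correction in $\cH$ cancels the diagonal terms.
\end{proof}

Now let $Q$ and a probability measure $\nu$ both have full support in $\Omega$, and define
\[
\cF^*(\Gamma;Q,\nu)=\inf_{h\in\R^\Omega}\Big\{\cF(\Gamma;e^hQ)-\int h\,\d\nu\Big\}.
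\]
We write $\osc f=\max f-\min f$.

\begin{lemma}\label{l.min}
The infimum is attained. The minimizers are exactly those $h$ for which $\sigma$ has law $\nu$ under $\bE$ when the reference measure is $e^hQ$. They satisfy
\[
\osc\Big(h-\log\frac{\d\nu}{\d Q}\Big)\le2\max_\sigma\Gamma_{n-1}(\sigma,\sigma).
\]
\end{lemma}

\begin{proof}
The function being minimized is convex and is unchanged by adding constants to $h$. It is at least $\max h-\int h\,\d\nu$ minus a constant, so it is coercive modulo constants. Its gradient is the law of $\sigma$ minus $\nu$. This proves the first two claims.

At a minimizer, \eqref{e.density} gives
\[
\frac{\d\nu}{\d Q}(\sigma)=e^{h(\sigma)-\zeta_0X_{-1}}\,\E\big[e^{\cH(\sigma)}e^{-\sum_k\theta_kX_k}\big].
\]
The Gaussian tilt $e^{\cH(\sigma)}$ shifts $g_k$ by $\Gamma_k(\cdot,\sigma)$. This changes each $X_k$ by at most $\max|\Gamma_k|\le\max_\sigma\Gamma_{n-1}(\sigma,\sigma)$, which gives the last claim.
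\end{proof}

The next result is equivalent to the convexity statement in \cite[Theorem~1.1]{BCHIM} for spins that are the basis vectors of $\R^\Omega$. We include a short proof for completeness. Its second step uses the truncated cascade of \cite{BCHIM}.

\begin{proposition}\label{p.concave}
If $\zeta_0>0$, then $\Gamma\mapsto\cF^*(\Gamma;Q,\nu)$ is concave.
\end{proposition}

\begin{proof}
\textit{Step 1.} Let $\nu'$ be a fully supported probability vector on a finite set $\mathcal Y$, and put $\phi(u)=\log\sum_ye^{u_y}$. Let $U\in\R^{\mathcal Y}$ be a linear image of a random vector with log-concave density, and let $g$ be an independent centered Gaussian vector. We claim that
\[
\lambda=\min_h\{\E\phi(U+g+h)-h\cdot\nu'\}
\]
is concave in the covariance of $g$.

At a minimizer, put $u=U+g+h$, $p=\nabla\phi(u)$, and $\Lambda=\nabla^2\phi(u)=\mathrm{diag}(p)-pp^\T$. For a matrix $J$, let $\mathfrak n(J)=\E\tr(J\Lambda J^\T\Lambda)$. Since $\E\Lambda$ is positive definite modulo constants, the implicit function theorem applies inside a segment of covariances with direction $A$. It gives
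\[
\lambda''=\min_b\E\big(\tfrac12A\cdot\nabla^2+b\cdot\nabla\big)^2\phi(u)=\min_a\E\Var_p(Ap-a)-\tfrac12\mathfrak n(A).
\]
Here $a_y=b_y+A_{yy}/2$; one application of the operator gives $a\cdot p-\frac12p\cdot Ap$, and the second follows from the chain rule. Replace $A$ by $A-a\mathbf 1^\T-\mathbf 1a^\T$ for a minimizing $a$, which leaves $\mathfrak n(A)$ unchanged. Then $\E\Cov_p(Ap,b)=0$ for every deterministic $b$, and we must show that $2\E\Var_p(Ap)\le\mathfrak n(A)$.

Sample $y,y'$ independently from $p$, and put $d_J=(Jp)_y-(Jp)_{y'}$. For antisymmetric $J$, let
\[
r_J=J_{yy'}-d_J=(e_y-p)\cdot J(e_{y'}-p).
\]
This variable is orthogonal to $d_{J'}$ for every matrix $J'$, and $\E r_J^2=\mathfrak n(J)$. If $r_J=0$ almost surely, then $J_{yy'}=b_y-b_{y'}$ for some $b$, and so $\E J_{yy'}d_A=0$. By linear algebra, there is therefore an antisymmetric $J$ such that
\[
\E J'_{yy'}d_A=\E r_{J'}r_J=\E J'_{yy'}r_J\qquad\text{for all antisymmetric }J'.
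\]
Thus $d_A-r_J=d_{A+J}-J_{yy'}$ has conditional mean zero given $(y,y')$.

By Pr\'ekopa's theorem \cite{BL}, the function $v\mapsto\log\E\exp(u_y+u_{y'}-2\phi(u+v))$ is concave for fixed $y,y'$. Its Hessian at $v=0$ gives $\Cov(p\,|\,y,y')\preceq\frac12\E[\Lambda\,|\,y,y']$. Since $e_y-e_{y'}$ has covariance $2\Lambda$ given $p$, we obtain
\[
2\E\Var_p(Ap)+\mathfrak n(J)=\E(d_A-r_J)^2=\E\Var(d_{A+J}\,|\,y,y')\le\mathfrak n(A+J).
\]
The right side equals $\mathfrak n(A)+\mathfrak n(J)$, which proves the claim.

\textit{Step 2.} Take $\mathcal Y=\Omega\times\{1,\dots,\ell\}^n$, and let $\nu'$ be the product of $\nu$ and the uniform measure. View $\{1,\dots,\ell\}^n$ as the leaves of a tree. Independently at each vertex of depth $k<n$, list the first $\ell$ points $\gamma_i$ of a unit-rate Poisson process in uniformly random order, and give the children the weights $\gamma_i^{-1/\zeta_k}$. The variables $s_i=\log\gamma_i$ have a log-concave density, proportional to $\exp(\sum_is_i-e^{\max_is_i})$.

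Let $U_{(\sigma,\alpha)}$ be the sum of the logarithms of the weights along the path to the leaf $\alpha$. Let $g(\cdot,\alpha)$ be the sum along this path of independent Gaussian vectors attached to the vertices, with covariance $\Gamma_k-\Gamma_{k-1}$ at depth $k+1$. The covariance of $g$ is linear in $\Gamma$, so $\lambda$ is concave in $\Gamma$ by Step~1.

By convexity in $h$ and invariance under automorphisms of the tree, we may take $h$ to depend only on $\sigma$. Replacing $h(\sigma)$ by $h(\sigma)+\log Q(\sigma)-\frac12\Gamma_{n-1}(\sigma,\sigma)$ inside $\phi$ changes the minimum by an affine function of $\Gamma$. After this replacement, $\E\phi$ increases as $\ell\to\infty$ to $\cF(\Gamma;e^hQ)$ plus a finite constant depending only on $\zeta$, by \cite[Theorem~2.9]{pan}. The minima converge, by Dini's theorem and coercivity at $\ell=1$. Concavity passes to the limit.
\end{proof}

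\section{Perturbation and concentration of the overlap}\label{s.pert}

Jensen's inequality gives $-3L/2\le F_N\le L$. The same bounds hold for $\sP$: take $\mu=P_1$ and $q=0$ for the lower bound, and $\pi=0$ and $h=0$ for the upper bound. In proving Theorem~\ref{t.main}, we may therefore assume that $\rho=(D^3L^2/N)^{1/10}\le1/4$. Set $K=\lfloor1/\rho\rfloor$ and $\delta=1/K$. Then
\begin{equation}\label{e.delta}
\delta\le\min(2\rho,1/4),\qquad D^3L^2\le\delta^{10}N,
\end{equation}
and the goal is $|F_N-\sP|\le CL\delta$.

We take $n=(K-1)N$ levels, with $\theta=\delta/N$ and $\zeta_k=\delta+k\theta$. They are grouped into blocks $I_j=\{(j-1)N,\dots,jN-1\}$ for $1\le j<K$. Let $\cQ$ be the compact convex set of paths in $\Pi_L$ that vanish on $[0,\delta]$ and take a constant value $q_k$ on each $(\zeta_k,\zeta_{k+1}]$. For a nonzero finitely supported measure $Q$ on $\B^N$ and $(t,q)\in[0,1]\times\cQ$, set
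\[
\Phi^Q(t,q)=\frac1N\cF(\Gamma;Q),\qquad\Gamma_k(\sigma,\sigma')=tN\xi\Big(\frac{\sigma\sigma'^\T}N\Big)+q_k\cdot\sigma\sigma'^\T.
\]
In particular,
\begin{equation}\label{e.ends}
\Phi^Q(1,0)=\frac1{\delta N}\log\E\Big(\int e^{H_N-N\xi(S)/2}\d Q\Big)^\delta,
\end{equation}
while $\Phi^Q(0,q)=\psi(q,h)$ if $Q=(e^hP_1)^{\otimes N}$.

For $q\in\Pi$, define $\underline q(s)=q(j\delta)$ for $s\in(j\delta,(j+1)\delta]$. Then $\underline q\preceq q$ and $\int_0^1(q-\underline q)\preceq\delta q(1)$. If $q\in\Pi_L$ and $\pi\in\Pi^{\tr}$, it follows that
\begin{equation}\label{e.round}
\underline q\in\cQ,\qquad\int_0^1\pi\cdot q\le\int_0^1\pi\cdot\underline q+L\delta.
\end{equation}
By Lemma~\ref{l.der}(2), replacing $q$ by $\underline q$ can only increase $\psi(q,h)$ and $\Phi^Q(0,q)$.

We now add the perturbation. Include in each $\omega_k$ an extra standard Gaussian matrix $z_k\in\R^{D\times N}$. For $x=(x_0,\dots,x_{K-1})\in(\R^{D\times D})^K$, let $\Phi^Q(t,q,x)$ be obtained by adding to $\cH$ the term
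\[
x_0\cdot\sigma\sigma^\T+\sum_{j=1}^{K-1}(b_j\mathsf z_j)\cdot\sigma,\qquad b_j=\delta\,\Id+x_j,\qquad\mathsf z_j=N^{-1/2}\sum_{k\in I_j}z_k.
\]
This amounts to adding to $q$ an increasing path with final value $\sum_jb_jb_j^\T$, and multiplying $Q$ by $\exp((x_0+\frac12\sum_jb_jb_j^\T)\cdot\sigma\sigma^\T)$. Hence Section~\ref{s.cascade} applies, and \eqref{e.lip} gives
\begin{equation}\label{e.pertcost}
|\Phi^Q(t,q,x)-\Phi^Q(t,q)|\le|x_0|+\sum_{j\ge1}\|b_j\|^2\le2\delta+|x_0|+2\sum_{j\ge1}|x_j|^2.
\end{equation}

From now on, $\cH$, $X_k$, and $\bE$ refer to the perturbed model. Put
\[
m_k=\bE_k\sigma,\qquad R_k=\frac{\sigma(\sigma^k)^\T}N,\qquad p_k=\bE R_k=\frac{\bE\,m_km_k^\T}N.
\]
Since $(m_k)$ is a martingale, the path $p$ equal to $0$ on $[0,\delta]$ and to $p_k$ on $(\zeta_k,\zeta_{k+1}]$ belongs to $\Pi^{\tr}$. For $t>0$ and $v\in\cQ$, Lemma~\ref{l.der}(2) gives
\begin{equation}\label{e.dir}
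\frac{\d}{\d r}\Phi^Q(t-r,q+rv,x)\Big|_{r=0^+}=\frac12\int_0^1\big(\xi(p)-p\cdot v\big)+\frac{\mathcal E}2,
\end{equation}
where $\mathcal E=\theta\sum_k(\bE\xi(R_k)-\xi(p_k))$.

For a random matrix $A$, write $\V(A)=\bE\|A-\bE A\|_1^2$. Then $\sqrt{\V}$ is a seminorm, and $\V(A)\le4\bE\|A\|_1^2$. We bound $\mathcal E$ in terms of the one-replica quantity
\[
\cV=\V(S)+\max_j\V(\sigma\mathsf z_j^\T/N).
\]

\begin{proposition}\label{p.overlap}
For all $Q$, $t$, $q$, $x$, and $j\ge1$, there is a random matrix $W_j$ with $|W_j|\le\sqrt N$ such that
\begin{equation}\label{e.meanz}
\bE[\mathsf z_j\,|\,\sigma]=b_j^\T\big(\sigma-\bE[W_j\,|\,\sigma]\big).
\end{equation}
If $|x_j|\le\delta/2$ for all $j\ge1$, then $|\mathcal E|\le CL(\delta+\delta^{-4}\cV)$.
\end{proposition}

\begin{proof}
Let $Y_k\in\R^{D\times N}$ be the total linear field accumulated up to level $k$, so that $X_k$ is a function of $H_N$ and $Y_k$. By Lemma~\ref{l.der}(1), its gradient in $Y_k$ is $m_k$, and its Hessian $M_k$ satisfies
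\begin{equation}\label{e.M}
\delta\Cov_k(\sigma)\preceq M_k\preceq\Cov_k(\sigma),\qquad\tr M_k\le N.
\end{equation}

\textit{Step 1: integration by parts given $\sigma$.} By \eqref{e.density}, the conditional density of $\omega$ given $\sigma$ is proportional to $e^{-V}$, where
\begin{equation}\label{e.V}
V=\frac{|\omega|^2}2-\cH(\sigma)+\theta\sum_kX_k.
\end{equation}
Let $w_j(k)=N^{-1}\#\{l\in I_j:l\le k\}$ and $W_j=\theta\sum_kw_j(k)m_k$. For $v\in\R^{D\times N}$, let $\partial$ be the derivative that moves every $z_k$ with $k\in I_j$ in the direction $N^{-1/2}v$. This moves $Y_k$ in the direction $w_j(k)b_jv$, so
\begin{align*}
\partial V&=v\cdot\big(\mathsf z_j-b_j^\T(\sigma-W_j)\big),\\
\partial^2V&=|v|^2+\theta\sum_kw_j(k)^2\,(b_jv)\cdot M_k(b_jv).
\end{align*}
Integration by parts gives $\bE[\partial V\,|\,\sigma]=0$, which is \eqref{e.meanz}. It also gives
\begin{equation}\label{e.score}
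\bE[(\partial V)^2\,|\,\sigma]=\bE[\partial^2V\,|\,\sigma],
\end{equation}
where $v$ may depend on $\sigma$. For the rest of the proof we assume $|x_j|\le\delta/2$, so the singular values of $b_j$ lie in $[\delta/2,3\delta/2]$.

\textit{Step 2: the Hessians.} We prove the following discrete form of \cite[(3.11)]{ho}:
\begin{equation}\label{e.hess}
\theta\sum_k\bE|M_k|\le3\sqrt{N/\delta}.
\end{equation}
Let $k\ge1$ belong to $I_j$, and let $\beta$ denote left multiplication by $N^{-1/2}b_j$. Write $Y_k-Y_{k-1}=\Delta+\beta z_k$, where $\Delta$ is the increment coming from $q$. A Gaussian change of variables gives
\[
X_{k-1}(y+\beta v)=\frac1{\zeta_k}\log\E_{\omega_k}\exp\Big(\zeta_kX_k(y+\Delta+\beta z_k)+v\cdot z_k-\frac{|v|^2}2\Big).
\]
Differentiate at $v=0$, first twice in $v$ and then once in each of $y$ and $v$. Using \eqref{e.M}, we get
\[
\Cov_{k-1}(z_k)=\Id+\zeta_k\beta^\T M_{k-1}\beta\preceq2\,\Id,\qquad M_{k-1}\beta=\Cov_{k-1}(m_k,z_k).
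\]
The Cauchy--Schwarz inequality now gives
\[
\tfrac14\theta\delta|M_{k-1}|^2\le|M_{k-1}\beta|^2\le2\,\bE_{k-1}|m_k-m_{k-1}|^2.
\]
Sum over $k$, using $\sum_k\bE|m_k-m_{k-1}|^2\le N$, and add the last term $\theta|M_{n-1}|^2\le\delta N$. This yields $\theta\sum_k\bE|M_k|^2\le9N/\delta$, and hence \eqref{e.hess}.

\textit{Step 3: averages over blocks.} Define $v_{dd'}\in\R^{D\times N}$ by $v_{dd'}\cdot u=(\sigma u^\T)_{dd'}$ for all $u$. For every operator $M$ on $\R^{D\times N}$,
\begin{equation}\label{e.partial}
\sum_{d,d'}|v_{dd'}|^2\le DN,\qquad\sum_{d,d'}v_{dd'}\cdot Mv_{dd'}=M\cdot(\Id_D\otimes\sigma^\T\sigma)\le\sqrt D\,N|M|.
\end{equation}
Apply \eqref{e.score} with $v=b_j^{-1}v_{dd'}$ and sum over $d,d'$. By \eqref{e.hess}, \eqref{e.partial}, and \eqref{e.delta},
\[
\bE\Big\|\frac{\sigma\mathsf z_j^\T}Nb_j^{-1}-S+\frac{\sigma W_j^\T}N\Big\|_1^2\le D\Big(\frac{4D}{\delta^2N}+3\sqrt{\frac D{\delta N}}\Big)\le C\delta^4.
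\]
Thus $\V(\sigma W_j^\T/N)\le C(\delta^4+\delta^{-2}\cV)$. For $j\le K-2$, put $\bar m_j=(W_j-W_{j+1})/\delta$. Then
\begin{equation}\label{e.a}
\V(\sigma\bar m_j^\T/N)\le C(\delta^2+\delta^{-4}\cV).
\end{equation}

\textit{Step 4: the overlap.} For $k\in I_j$ with $j\le K-2$, write
\[
NR_k=\sigma\bar m_j^\T+\sigma(m_k-\bar m_j)^\T+\sigma(\sigma^k-m_k)^\T.
\]
The first term is controlled by \eqref{e.a}. For the second, $\bar m_j$ is a convex combination of the $m_l$ with $l\in I_j\cup I_{j+1}$, and $\bE|m_k-m_l|^2=N|\tr p_k-\tr p_l|$. So $\bE\|\sigma(m_k-\bar m_j)^\T/N\|_1^2$ is at most the increase of $\tr p$ over $I_j\cup I_{j+1}$. These increases sum to at most $2$, and each block has total weight $N\theta=\delta$. For the third term, \eqref{e.partial}, \eqref{e.M}, and \eqref{e.hess} give
\[
\theta\sum_k\bE\Big\|\frac{\sigma(\sigma^k-m_k)^\T}N\Big\|_1^2\le\frac{D^{3/2}}{\delta N}\,\theta\sum_k\bE|M_k|\le3\delta^{7/2}.
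\]
On the last block we use $\V(R_k)\le4$. Altogether, $\theta\sum_k\V(R_k)\le C(\delta+\delta^{-4}\cV)$. Finally, Taylor's formula and \eqref{e.L} give $|\bE\xi(R_k)-\xi(p_k)|\le\frac L2\V(R_k)$.
\end{proof}

\section{Upper bound via multiplicative weights}\label{s.upper}

\begin{proposition}\label{p.upper}
If $P_1$ has finite support, then $F_N\le\sP+CL\delta$.
\end{proposition}

We begin with a quantitative bound in the spirit of \cite{mou2}. It holds for any reference measure.

\begin{lemma}\label{l.anyQ}
For every nonzero finitely supported $Q$ on $\B^N$ and every $\pi\in\Pi^{\tr}$,
\[
\Phi^Q(1,0)\le\max_{q\in\cQ}\Big\{\Phi^Q(0,q)+\frac12\int_0^1\big(\pi\cdot q-\xi(\pi)\big)\Big\}+CL\delta.
\]
\end{lemma}

\begin{proof}
Since $\int_0^1\|\pi-\underline\pi\|_1\le\delta$, we may replace $\pi$ by $\underline\pi$. Put $\pen(x)=\delta^{-1}|x_0|^2+3\sum_{j\ge1}|x_j|^2$ and
\[
u(t)=\max_{q\in(1-t)\cQ}\ \max_x\Big\{\Phi^Q(t,q,x)-\pen(x)+\frac12\int_0^1\pi\cdot q\Big\}.
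\]
By \eqref{e.pertcost}, the maximum over $x$ is attained in a fixed compact set, so $u$ is continuous. Also, $\max_x\{\Phi^Q(t,q,x)-\pen(x)\}$ is within $3\delta$ of $\Phi^Q(t,q)$.

Fix $t\in(0,1]$ and a maximizer $(q,x)$. For $j\ge1$, the first-order condition in $x_j$ and \eqref{e.meanz} give
\[
6|x_j|=|\bE\,\sigma\mathsf z_j^\T/N|\le2\|b_j\|\le2\delta+2|x_j|.
\]
Hence $|x_j|\le\delta/2$. By Lemma~\ref{l.der}(1) with $k=-1$, the second-order conditions bound the variance of each entry of $\sigma\mathsf z_j^\T/N$ by $6/(\delta N)$, and that of each entry of $S$ by $2/(\delta^2N)$. So $\cV\le8D^3/(\delta^2N)\le8\delta^8$, and Proposition~\ref{p.overlap} gives $|\mathcal E|\le CL\delta$.

Let $v=\int_0^1\nabla\xi(\lambda\pi+(1-\lambda)p)\,\d\lambda$. By \eqref{e.mono} and \eqref{e.L}, this path belongs to $\cQ$. It satisfies $v\cdot(\pi-p)=\xi(\pi)-\xi(p)$. Since $q+rv\in(1-t+r)\cQ$, we obtain from \eqref{e.dir}
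\[
\liminf_{r\downarrow0}\frac{u(t-r)-u(t)}r\ge\frac12\int_0^1\big(\xi(p)+v\cdot(\pi-p)\big)+\frac{\mathcal E}2\ge\frac12\int_0^1\xi(\pi)-CL\delta.
\]
As $u$ is continuous, $u(0)-u(1)\ge\frac12\int_0^1\xi(\pi)-CL\delta$. The lemma follows.
\end{proof}

We will apply this lemma on cells where $\Phi^Q(0,\cdot)$ is controlled by a single measure $\mu$. Let $\mathcal N$ be a maximal $L\delta$-separated subset of $\{\underline q:q\in\Pi_L\}$ for the norm $\sup_s\|q(s)\|$. Let $\mathcal A$ be a maximal $L\delta$-separated subset of $\{A\in\S^D:\|A\|\le L\}$ for the operator norm. Comparing volumes gives
\[
|\mathcal N|\,|\mathcal A|\le n_0:=(3/\delta)^{KD^2}.
\]

Let $\mu$ have the same finite support as $P_1$. For $q\in\mathcal N$, choose a minimizer $h_{q,\mu}$ in the definition of $\psi^*(q,\mu)$. The \emph{tests} of $\mu$ are the functions
\[
f(\tau)=h_{q,\mu}(\tau)-A\cdot\tau\tau^\T,\qquad(q,A)\in\mathcal N\times\mathcal A,
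\]
on $\supp P_1$. By Lemma~\ref{l.min}, each test satisfies
\begin{equation}\label{e.osc}
\osc\Big(f-\log\frac{\d\mu}{\d P_1}\Big)\le4L.
\end{equation}
Write $\hat\mu_\sigma$ for the empirical measure of the columns of $\sigma$. The \emph{cell} of $\mu$ is
\[
E_\mu=\Big\{\sigma\in(\supp P_1)^N:\int f\,\d(\hat\mu_\sigma-\mu)\ge-L\delta\text{ for every test $f$ of $\mu$}\Big\}.
\]

\begin{lemma}\label{l.cover}
Let $T=\lceil96L/\delta^2\rceil$. There is a set $\mathcal M$ of at most $n_0^T$ probability measures, each with the same support as $P_1$, such that the complement of $\bigcup_{\mu\in\mathcal M}E_\mu$ has $P_N$-measure at most $n_0^Te^{-3LN}$.
\end{lemma}

\begin{proof}
Put $\eta=\delta/(16L)$. We build a tree of probability measures with root $P_1$. Each vertex $\mu$ has one child $\mu'\propto e^{-\eta f}\mu$ for every test $f$ of $\mu$. Up to an additive constant,
\[
\log\frac{\d\mu'}{\d P_1}=(1-\eta)\log\frac{\d\mu}{\d P_1}-\eta\Big(f-\log\frac{\d\mu}{\d P_1}\Big).
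\]
By \eqref{e.osc} and induction, $\osc\log\frac{\d\mu}{\d P_1}\le4L$ at every vertex. So every test in the tree has oscillation at most $8L$, whatever its depth.

Let $\mathcal M$ consist of the vertices of depth less than $T$. If $\sigma\notin E_\mu$, choose a violated test $f$, and let $\mu'$ be the corresponding child. Hoeffding's lemma gives
\[
\int\log\frac{\d\mu'}{\d\mu}\,\d\hat\mu_\sigma=-\eta\int f\,\d\hat\mu_\sigma-\log\int e^{-\eta f}\d\mu\ge\eta L\delta-8\eta^2L^2=\frac{\delta^2}{32}.
\]
If $\sigma$ lies in no cell of $\mathcal M$, we can take $T$ such steps from the root. We reach a vertex $\mu$ of depth $T$ with $\prod_i\frac{\d\mu}{\d P_1}(\sigma_i)\ge e^{3LN}$. By Markov's inequality, this event has $P_N$-measure at most $e^{-3LN}$ for each of the at most $n_0^T$ such vertices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.upper}]
Take $\mu\in\mathcal M$ with $E_\mu\ne\emptyset$, and let $Q_\mu=\mathbf 1_{E_\mu}e^{NG(S)}P_N$. Fix $q\in\mathcal N$ and $\sigma\in E_\mu$. By the mean value theorem, some $A\in\mathcal A$ satisfies $G(S)-G(S_\mu)\le A\cdot(S-S_\mu)+2L\delta$. The test indexed by $(q,A)$ then gives
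\[
G(S)\le G(S_\mu)+\int h_{q,\mu}\,\d(\hat\mu_\sigma-\mu)+3L\delta.
\]
This bounds $Q_\mu$ by a multiple of $(e^{h_{q,\mu}}P_1)^{\otimes N}$, and therefore
\[
\Phi^{Q_\mu}(0,q)\le\psi^*(q,\mu)+G(S_\mu)+3L\delta,\qquad q\in\mathcal N.
\]
By \eqref{e.round} and \eqref{e.lip}, the maximum in Lemma~\ref{l.anyQ} can be restricted to $\mathcal N$ at a cost of $2L\delta$. Taking the infimum over $\pi$, we get $\Phi^{Q_\mu}(1,0)\le\sP+CL\delta$.

Since $G\le L$ on $\mathcal K$, the uncovered configurations contribute at most $n_0^Te^{-2LN}$ to $\E Z_N$. Using \eqref{e.ends}, the subadditivity of $z\mapsto z^\delta$, and Jensen's inequality, we find
\[
e^{\delta NF_N}\le\E Z_N^\delta\le n_0^T\big(e^{\delta N(\sP+CL\delta)}+e^{-2\delta LN}\big).
\]
Recall that $\sP\ge-2L$. By \eqref{e.delta}, we have $(\delta N)^{-1}\log(2n_0^T)\le CLD^2\delta^{-5}/N\le CL\delta$, which completes the proof.
\end{proof}

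\section{Lower bound via a prescribed product law}\label{s.lower}

\begin{proposition}\label{p.lower}
If $P_1$ has finite support, then $F_N\ge\sP-CL\delta$.
\end{proposition}

The following lemma takes the place of permutation symmetry. Its hypothesis concerns the averaged law of $\sigma$; the reference measure is arbitrary.

\begin{lemma}\label{l.prod}
Let $(t,q,x)=(1,0,0)$. If $Q$ is such that $\sigma$ has a product law $\mu^{\otimes N}$ under $\bE$, then $\cV\le C\delta^5$.
\end{lemma}

\begin{proof}
Independence of the columns gives $\V(S)\le D/N$. Write $\cH(\sigma)$ as $a(\sigma)\cdot\omega$ plus a deterministic term, and let $d_H$ count the columns in which two configurations differ. By \eqref{e.L},
\begin{equation}\label{e.incr}
\E(H_N(\sigma)-H_N(\sigma'))^2\le2L\sum_i|\sigma_i-\sigma_i'|.
\end{equation}
The perturbation adds at most $\delta|\sigma-\sigma'|^2$ to this variance. Hence $|a(\sigma)-a(\sigma')|^2\le5L\,d_H(\sigma,\sigma')$.

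For a vector $a$, consider the probability density proportional to
\[
\exp\Big(a\cdot\omega-\frac{|\omega|^2}2-\theta\sum_kX_k(\omega)\Big).
\]
The $X_k$ are convex, so the Brascamp--Lieb inequality \cite{BL} bounds its covariance matrix by $\Id$. This matrix is also the Jacobian of the mean with respect to $a$, so the mean is $1$-Lipschitz in $a$. By \eqref{e.V}, the choice $a=a(\sigma)$ gives the conditional law of $\omega$ given $\sigma$.

Fix $j$, and put $\bar{\mathsf z}(\sigma)=\bE[\mathsf z_j\,|\,\sigma]$ and $f(\sigma)=\sigma\bar{\mathsf z}(\sigma)^\T/N$. The linear map $\omega\mapsto\mathsf z_j$ has norm one. The covariance bound and \eqref{e.partial} therefore give
\[
\bE\|\sigma\mathsf z_j^\T/N-f(\sigma)\|_1^2\le D^2/N.
\]
We also have $|\bar{\mathsf z}(\sigma)-\bar{\mathsf z}(\sigma')|^2\le5L\,d_H(\sigma,\sigma')$, and $|\bar{\mathsf z}|\le2\delta\sqrt N$ by \eqref{e.meanz}. Consequently,
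\begin{equation}\label{e.holder}
\|f(\sigma)-f(\sigma')\|_1\le4\sqrt{L\,d_H(\sigma,\sigma')/N}.
\end{equation}

Choose a $\frac12$-net $\mathcal U$ of the operator-norm unit ball of $\R^{D\times D}$ with $|\mathcal U|\le5^{D^2}$. Then $\|A\|_1\le2\max_{u\in\mathcal U}u\cdot A$ for all $A$. Let $c_u$ be a median of $u\cdot f$. Let $d_*(\sigma)$ be the largest $d_H$-distance from $\sigma$ to one of the sets $\{u\cdot f\le c_u\}$ and $\{u\cdot f\ge c_u\}$, $u\in\mathcal U$.

Each of these sets has $\mu^{\otimes N}$-measure at least $\frac12$. By the bounded differences inequality, the distance to any one of them exceeds $\sqrt N+r$ with probability at most $e^{-2r^2/N}$. A union bound gives $\bE d_*\le CD\sqrt N$. By \eqref{e.holder}, we have $|u\cdot f-c_u|\le4\sqrt{Ld_*/N}$ for all $u\in\mathcal U$. For an independent copy $\sigma'$ of $\sigma$, it follows that
\[
\V(f)\le\bE\|f(\sigma)-f(\sigma')\|_1^2\le CL\,\bE d_*/N\le CLD/\sqrt N.
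\]
Each of $D/N$, $D^2/N$, and $LD/\sqrt N$ is at most $\delta^5$ by \eqref{e.delta}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.lower}]
It suffices to consider $\mu\ll P_1$ in \eqref{e.P}, since otherwise $\psi^*(\cdot,\mu)=-\infty$. Let $Q$ be the restriction of $e^{NG(S)}P_N$ to $\Omega=(\supp\mu)^N$. Define
\[
\Psi(t,q)=\min_{h\in\R^\Omega}\Big\{\Phi^{e^hQ}(t,q,0)-\frac1N\int h\,\d\mu^{\otimes N}\Big\}.
\]
The kernels are affine in $(t,q)$, so $\Psi$ is concave by Proposition~\ref{p.concave}. We estimate $\Psi$ at the two ends of the segment from $(1,0)$ to $(0,q)$, and then compare the two values.

As a function of the underlying standard Gaussian vector, $\log Z_N$ is $\sqrt{LN}$-Lipschitz. Taking $h=0$ and using \eqref{e.pertcost}, \eqref{e.ends}, and Gaussian concentration, we get
\begin{equation}\label{e.l1}
\Psi(1,0)\le\frac1{\delta N}\log\E Z_N^\delta+2\delta\le F_N+\frac{L\delta}2+2\delta.
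\end{equation}

At $t=0$, dropping the perturbation costs at most $2\delta$. Let $h_1$ be a minimizer for one spin with path $q$, reference measure $P_1|_{\supp\mu}$, and prescribed law $\mu$. The minimum value is at least $\psi^*(q,\mu)$, as one sees by sending $h_1$ to $-\infty$ outside $\supp\mu$. With $h(\sigma)=\sum_ih_1(\sigma_i)-NG(S)$, the sites decouple and $\sigma$ has law $\mu^{\otimes N}$. By Lemma~\ref{l.min}, this $h$ is a minimizer for the unperturbed $N$-spin problem. Since $\int\|S-S_\mu\|_1\d\mu^{\otimes N}\le\sqrt{D/N}\le\delta$, we obtain
\begin{equation}\label{e.l2}
\Psi(0,q)\ge\psi^*(q,\mu)+\int G(S)\,\d\mu^{\otimes N}-2\delta\ge\psi^*(q,\mu)+G(S_\mu)-3L\delta.
\end{equation}

Now let $h$ be a minimizer for $\Psi(1,0)$. Let $p$ and $\mathcal E$ correspond to the reference measure $e^hQ$ at $(1,0,0)$. By Lemma~\ref{l.min}, Lemma~\ref{l.prod}, and Proposition~\ref{p.overlap}, we have $|\mathcal E|\le CL\delta$. For $q\in\cQ$ and $r\in(0,1)$, concavity and the definition of $\Psi$ give
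\[
\Psi(0,q)-\Psi(1,0)\le\frac{\Psi(1-r,rq)-\Psi(1,0)}r\le\frac{\Phi^{e^hQ}(1-r,rq,0)-\Phi^{e^hQ}(1,0,0)}r.
\]
Let $r\downarrow0$ and use \eqref{e.dir}, \eqref{e.l1}, and \eqref{e.l2}. This gives
\[
F_N\ge\sJ(\mu,p,q)-CL\delta,\qquad q\in\cQ.
\]
By \eqref{e.round} and the remark following it, the bound extends to all $q\in\Pi_L$. The path $p\in\Pi^{\tr}$ does not depend on $q$, so $F_N\ge\inf_\pi\sup_q\sJ(\mu,\pi,q)-CL\delta$. It remains to take the supremum over $\mu$.
\end{proof}

\section{Removing the finite support and the dimension}\label{s.remove}

In this section we display the dependence on the spin distribution, writing for instance $F_N(P_1)$ and $\sP(P_1)$. Propositions~\ref{p.upper} and~\ref{p.lower} do not involve the size of the support, so the spins can be rounded as finely as we like.

\begin{proof}[Proof of Theorem~\ref{t.main}]
Let $\tau\mapsto[\tau]$ be a measurable map from $\B$ to a finite subset of $\B$ with $|[\tau]-\tau|\le\eta$. Let $P_1'$ be the image of $P_1$. Rounding moves each overlap by at most $2\eta$ in trace norm. Gaussian interpolation therefore gives $|F_N(P_1)-F_N(P_1')|\le CL\eta$. For the same reason, $\psi(q,h)$ changes by at most $CL\eta$ if $\tau$ is replaced by $[\tau]$ in the first two terms of its exponent, uniformly in $h$ and in $q\in\Pi_L$.

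Given $\mu$, let $\mu'$ be its image. Restricting to $h$ that depend only on $[\tau]$ gives
\[
\psi^*_{P_1}(q,\mu)\le\psi^*_{P_1'}(q,\mu')+CL\eta.
\]
Conversely, given $\mu'\ll P_1'$, define $\d\mu(\tau)=\frac{\d\mu'}{\d P_1'}([\tau])\,\d P_1(\tau)$, whose image is $\mu'$. Replacing $h$ by its $P_1$-conditional expectation given $[\tau]$ preserves $\int h\,\d\mu$. By Jensen's inequality, it can only decrease the rounded version of $\psi$. Hence
\[
\psi^*_{P_1}(q,\mu)\ge\psi^*_{P_1'}(q,\mu')-CL\eta.
\]
In both cases $|G(S_\mu)-G(S_{\mu'})|\le2L\eta$. It follows that $|\sP(P_1)-\sP(P_1')|\le CL\eta$. Apply Propositions~\ref{p.upper} and~\ref{p.lower} to $P_1'$, and let $\eta\to0$.
\end{proof}

To remove the dimension, we compare spin distributions in a much weaker distance. By the Schur product theorem, $e^k-1$ is a positive semi-definite kernel whenever $k$ is one. In particular,
\[
\kappa(\tau,\tau')=\exp\big(L\,\tau\cdot\tau'+L(\tau\cdot\tau')^2\big)
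\]
is positive semi-definite. For a signed measure $\nu$ on $\B$, put $\|\nu\|_\kappa^2=\iint\kappa\,\d\nu\,\d\nu$.

\begin{lemma}\label{l.stable}
Under the assumptions of Theorem~\ref{t.dim}, any probability measures $P_1,P_1'$ on $\B$ satisfy
\[
|F_N(P_1)-F_N(P_1')|\le e^{CL}\big(\|P_1-P_1'\|_\kappa+N^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
We change the law from $P_1$ to $P_1'$ one site at a time. It suffices to show that each step changes $\E\log Z_N$ by at most the right side. Write a configuration as $(\varsigma,\tau)$, where $\tau$ is the spin being changed. Put
\[
S_0=\varsigma\varsigma^\T/N,\qquad g(\varsigma,\tau)=H_N(\varsigma,\tau)-H_N(\varsigma,0).
\]
Computing covariances shows that the process $g$ is independent of $H_N(\cdot,0)$, and that
\[
\E g(\varsigma,\tau)g(\varsigma,\tau')=N\xi(S_0+\tau\tau'^\T/N)-N\xi(S_0).
\]
Let $\langle\cdot\rangle$ be the Gibbs measure of $\varsigma$ when $\tau$ is set to $0$, and let
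\[
W(\varsigma,\tau)=\exp\Big(g(\varsigma,\tau)-\tfrac12\E g(\varsigma,\tau)^2+NG(S_0+\tau\tau^\T/N)-NG(S_0)\Big).
\]
The change to be estimated is $\E\log u-\E\log u'$, where $u=\langle\int W\d P_1\rangle$ and $u'=\langle\int W\d P_1'\rangle$. The variance of $g$ is at most $L$, so Jensen's inequality gives $\E u^{-2}+\E u'^{-2}\le e^{CL}$. Since $|\log u-\log u'|\le|u-u'|(u^{-1}+u'^{-1})$, it is enough to prove that
\begin{equation}\label{e.uu}
\E(u-u')^2\le e^{CL}\big(\|\nu\|_\kappa^2+N^{-1}\big),\qquad\nu=P_1-P_1'.
\end{equation}

Fix $\varsigma$, and put $A=\nabla\xi(S_0)$ and $A'=\nabla G(S_0)$. The Lipschitz bounds on $\nabla\xi$ and $\nabla G$ show that $\E W(\varsigma,\tau)W(\varsigma,\tau')$ is within $e^{CL}/N$ of
\[
k_\varsigma(\tau,\tau')=\exp\big(\tau\cdot A\tau'+A'\cdot\tau\tau^\T+A'\cdot\tau'\tau'^\T\big).
\]
Since $0\preceq A\preceq L\,\Id$, both $k_\varsigma$ and
\[
k'(\tau,\tau')=\tau\cdot(L\,\Id-A)\tau'+L\,(\tau\tau^\T-A'/L)\cdot(\tau'\tau'^\T-A'/L)
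\]
are positive semi-definite kernels. So is $e^{|A'|^2/L}\kappa-k_\varsigma=k_\varsigma(e^{k'}-1)$. As $|A'|\le L$, we conclude that $\iint k_\varsigma\,\d\nu\,\d\nu\le e^L\|\nu\|_\kappa^2$ for every $\varsigma$. Finally, $(u-u')^2\le\langle(\int W\d\nu)^2\rangle$, and $g$ is independent of $\langle\cdot\rangle$. This proves \eqref{e.uu}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.dim}]
Let $P_1'$ be the empirical measure of $\ell$ independent samples from $P_1$. The mean of $\|P_1-P_1'\|_\kappa^2$ is at most $\ell^{-1}\int\kappa(\tau,\tau)\d P_1\le e^{2L}/\ell$. Fix a realization for which $\|P_1-P_1'\|_\kappa^2\le e^{2L}/\ell$.

The measure $P_1'$ is supported in a subspace of dimension at most $\ell$. The model restricted to this subspace satisfies our assumptions with the same $L$. By Theorem~\ref{t.main}, $F_N(P_1')$ is therefore within $CL(\ell^3L^2/N)^{1/10}$ of its limit. Apply Lemma~\ref{l.stable} twice, at size $N$ and in the limit of infinite size. This gives
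\[
|F_N(P_1)-\sP(P_1)|\le e^{CL}\big(\ell^{-1/2}+N^{-1/2}+(\ell^3/N)^{1/10}\big).
\]
The choice $\ell=\lceil N^{1/8}\rceil$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.gs}]
Dividing $\xi$ by $L$, we may assume that $L=1$. By \eqref{e.incr}, $H_N$ has a continuous version. Fix $N$. For $j\ge0$, let $\Sigma_j$ be an $\eta_j$-net of $\Sigma$ with $\eta_j=2^{-j}/N$ and $|\Sigma_j|\le(3/\eta_j)^D$.

Let $N'\ge N$. Round each configuration in $\Sigma_{j+1}^{N'}$ to $\Sigma_j^{N'}$, and use \eqref{e.incr} with the usual bound on the maximum of finitely many Gaussian variables. Summing over $j$, we get
\[
0\le e_{N'}-\frac1{N'}\E\max_{\Sigma_0^{N'}}H_{N'}\le C\sum_{j\ge0}\sqrt{D\eta_j\log(6/\eta_j)}\le C\sqrt{\frac{D\log(3N)}N}.
\]
For $\beta\ge1$, consider the model with covariance function $\beta^2\xi$, with $G=\beta^2\xi/2$, and with $P_1$ uniform on $\Sigma_0$. Its free energy divided by $\beta$ is within $D\log(3N)/\beta$ of $\frac1{N'}\E\max_{\Sigma_0^{N'}}H_{N'}$. Theorem~\ref{t.main}, applied with $L=\beta^2$ at sizes $N$ and $N'$, gives
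\[
|e_N-e_{N'}|\le C\Big(\sqrt{\frac{D\log(3N)}N}+\frac{D\log(3N)}\beta+\beta^{7/5}\Big(\frac{D^3}N\Big)^{1/10}\Big).
\]
Take $\beta=N^{1/24}$. Then $(e_N)$ is a Cauchy sequence, and the stated bound follows by letting $N'\to\infty$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{AL} P.~M. Aronow and P.~Lopatto. Quantitative Parisi formulas and fluctuations in the Sherrington--Kirkpatrick model. arXiv:2609.09103, 2026.

\bibitem{AHK} S.~Arora, E.~Hazan, and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory Comput.}, 8:121--164, 2012.

\bibitem{BCHIM} J.~Boursier, H.-B. Chen, F.-H. Ho, V.~Issa, and J.-C. Mourrat. Free energy of non-convex vector spin glasses. arXiv:2610.18744, version of December 2026.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22(4):366--389, 1976.

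\bibitem{chen} H.-B. Chen. Self-overlap correction simplifies the Parisi formula for vector spins. arXiv:2303.16284, 2023.

\bibitem{CIM} H.-B. Chen, V.~Issa, and J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636, 2026.

\bibitem{CM} H.-B. Chen and J.-C. Mourrat. On the free energy of vector spin glasses with non-convex interactions. arXiv:2311.08980, 2023.

\bibitem{guerra} F.~Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.}, 233(1):1--12, 2003.

\bibitem{ho} F.-H. Ho. Convergence of the free energy of vector spin glasses with non-convex interactions. arXiv:2609.39307, 2026.

\bibitem{mou1} J.-C. Mourrat. Nonconvex interactions in mean-field spin glasses. \emph{Probab. Math. Phys.}, 2(2):281--339, 2021.

\bibitem{mou2} J.-C. Mourrat. Free energy upper bound for mean-field vector spin glasses. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 59(3):1143--1182, 2023.

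\bibitem{pan} D.~Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, New York, 2013.

\bibitem{pan.vec} D.~Panchenko. Free energy in the mixed $p$-spin models with vector spins. \emph{Ann. Probab.}, 46(2):865--896, 2018.

\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~V, \'Ecole Polytechnique, 1981.

\bibitem{tal} M.~Talagrand. The Parisi formula. \emph{Ann. of Math. (2)}, 163(1):221--263, 2006.

\end{thebibliography}

\end{document}
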